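# The size of convex formulations of dynamic multi-commodity flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic flow problem with $L$ commodities, $n$ edges and $T$ time steps has a linear formulation with $O(LnT)$ inequalities. On networks of bounded degree, one sweep of the multi-marginal Sinkhorn method of Haasler, Ringh, Chen and Karlsson has a cost of the same order. We prove matching lower bounds for formulations in which supplies, demands and capacities enter affinely, and whose constraints are convex and of bounded dimension. This includes linear and exponential-cone programs.

The bounds hold on every connected two-way street network of bounded average degree with an origin and a destination at each junction. We assume time-dependent capacities, no more commodities than junctions, and a horizon of at least a constant times the diameter. A relaxation that guarantees delivery of a constant fraction of the demand then needs $\Omega(LnT)$ constraints. Any positive guarantee, however small, needs $\Omega(LnT/\log^3(LnT))$ constraints. For constant capacities, we construct networks on which the second bound holds when $T\lesssim\sqrt n$, and networks on which the first holds for exact formulations when $T\le L\lesssim n$. The main tool is a nearly tight lower bound on the nonnegative rank of a shifted triangle-versus-cut matrix, which does not depend on the shift.

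*Key words:* Dynamic network flow; Multi-commodity network flow; Multi-marginal optimal transport; Extended formulations; Nonnegative rank

## 1. Introduction.

A model for routing traffic over time has to record who is travelling, where, and when. Since the work of Ford and Fulkerson [11], this has usually been done by copying the network for each time step. With $L$ commodities, $n$ edges and $T$ steps, the resulting linear program has $LnT$ variables. This product can be prohibitive even when each factor is moderate.

Haasler, Ringh, Chen and Karlsson [13] recast the problem as multi-marginal optimal transport and solve an entropy-regularized version by Sinkhorn iterations. They do not set up the time-expanded network, but the same product reappears: a sweep costs $O(\Delta LnT)$ operations, where $\Delta$ is the maximum degree. Further upper bounds for structured transport problems are given in [2, 8]. This raises the question whether a better model could avoid the product, for instance by aggregating commodities or time steps at some loss of accuracy. Such savings are known for time-invariant networks when the horizon may be extended [10].

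The known hardness results do not answer this question. They concern transit times written in binary [14], or reduce general linear programs to two-commodity flow [7]. The natural framework is instead that of extended formulations, which relates the size of a model to nonnegative factorizations of a matrix [28, 12]. It has led to exponential lower bounds [9], to obstructions for products of small cones [25], and recently to a near-cubic bound for exact linear formulations of the spanning tree polytope [22]. The Fourier-analytic method of [4, 17] also handles approximate formulations, but its estimates lose logarithmic factors and weaken as the approximation factor grows. For the dynamic multi-commodity problem we know of no earlier bound beyond the number $O(n(L+T))$ of data entries.

In this paper we determine the size of the smallest formulation up to a constant factor. The result holds on every connected two-way street network of bounded average degree with terminals at all junctions, given time-dependent capacities, no more commodities than junctions, and $T\ge 8D+6$, where $D$ is the diameter. Suppose that a formulation accepts all feasible instances, and that a fraction $\gamma$ of the demand can be delivered in each instance it accepts. Theorem 3 shows that its size is at least
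$$c\,LnT\cdot\max\{\gamma^5,\ \log^{-3}(LnT)\}.$$
Thus a constant loss of accuracy saves at most a constant factor, and an arbitrarily large loss saves at most a polylogarithmic factor. A linear relaxation below the second threshold accepts an instance with positive demand in which nothing can be delivered. Theorems 4 and 5 treat constant capacities, on particular networks and for restricted horizons.

These are unconditional bounds on models in which the data enter affinely, for example as right-hand sides. No assumption is made on symmetry or on the size of the coefficients. They are not bounds on running time, and they do not apply to methods such as column generation that build a different model for each instance.

The bound for constant $\gamma$ is a refinement of the method of [4, 17]. The main difficulty is to remove the dependence on $\gamma$. This requires a bound on the nonnegative rank of a matrix from which an arbitrarily small constant has been subtracted. That measure was studied by Hrubeš [15] and is closely related to the monotone linear programs of Oliveira and Pudlák [20]. See [21] for a recent discussion, and [26] for lower bounds in a model that charges for bit length. Our matrix compares triangles with cuts, as in the monotone circuit bounds of Razborov [23] and of Alon and Boppana [1]. To treat every shift, we combine a reweighting lemma of Cohen et al. [5] with Talagrand's argument for embedding subspaces of $L_1$ [27, 6].

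Section 2 introduces the flow problem and its formulations. Section 3 reduces the question to a matrix associated with three marginals, and Section 4 proves the lower bounds for this matrix. Section 5 applies them to networks.

## 2. Background.

We write $c$ and $C$ for positive absolute constants, whose values may change between occurrences. Logarithms are natural. For a function $f$ on a finite probability space, $\|f\|_p$ is its $L_p$ norm and $\mathbb E[f;A]=\mathbb E[f\mathbf 1_A]$.

### 2.1. Dynamic multi-commodity flows.

We use the model of [13]. A network is a directed graph with $n$ edges, each traversed in one step. Loops represent storage. A *route* $(\ell,p_1,\dots,p_T)$ consists of a commodity $\ell\in\{1,\dots,L\}$ and a walk of $T\geq3$ edges. A flow is a nonnegative tensor $\mathbf M$ supported on routes, and the constraints are
$$P_{0,1}(\mathbf M)=R^+,\qquad P_{0,T}(\mathbf M)=R^-,\qquad P_t(\mathbf M)\le d_t\quad(t=2,\dots,T-1).\tag{1}$$
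Here $P_t(\mathbf M)$ lists the total flow on each edge at step $t$, and $P_{0,t}(\mathbf M)$ lists it by commodity.

An *instance* is a nonnegative vector $\xi=(R^+,R^-,d_2,\dots,d_{T-1})$ in which each commodity has equal total supply and demand. In the problem with *constant capacities* all $d_t$ equal one vector $d$, and $\xi=(R^+,R^-,d)$.

Let $|\xi|$ denote the total demand. The *throughput* $\nu(\xi)$ is the largest mass of a flow that satisfies (1) with both equalities relaxed to $\le$. The instance is feasible exactly when $\nu(\xi)=|\xi|$.

### 2.2. Convex formulations.

**Definition 1.** Fix the network, $L$ and $T$. A *formulation* is a system in $\xi$ and auxiliary variables $y$. It consists of linear equations and finitely many constraints
$$A_r(\xi,y)\in\mathcal K_r,\tag{2}$$
where $A_r$ is an affine map into $\mathbb R^{q_r}$ and $\mathcal K_r$ is convex. Its *size* is $\sum_rq_r^4$. It *accepts* $\xi$ if the system has a solution $y$, and we require that it accepts only instances.

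A *relaxation* is a formulation that accepts every feasible instance. It has *guarantee* $\gamma\in(0,1]$ if $\nu(\xi)\ge\gamma|\xi|$ for all accepted $\xi$. It is *exact* if it has guarantee $1$.

For a linear program, the size is the number of inequalities. Whenever the $q_r$ are bounded, it is proportional to the number of constraints (2). Equations and auxiliary variables are free of charge. If $\xi\ge0$ is not already implied, imposing it costs at most $n(2L+T)$.

The node-edge formulation is exact and has size at most $2LnT$. It has a nonnegative variable for each commodity, edge and step, together with conservation equations and the capacity constraints.

**Remark 1.** The regularized problem of [13] also has a formulation of size $O(LnT)$. For given edge flows of each commodity, the entropy is largest when the next edge is chosen independently at each node. The entropy term is then a sum of $LnT$ functions $a\log(a/b)$ of affine expressions $a,b$, and each needs one constraint with $q_r=3$. Moreover, the matrix that records which edge leads to which is a product of two incidence matrices with $n$ nonzero entries each. A Sinkhorn sweep can therefore be carried out in $O(LnT)$ operations for any degree.

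Costs play no role in Definition 1, so the lower bounds apply to any objective. Approximate capacities are covered as well. If a fraction $\gamma$ of the demand can be delivered after multiplying the capacities by $\alpha\ge1$, then scaling the flow gives the guarantee $\gamma/\alpha$.

We need a version of the factorization theorems in [28, 12]. Note that a relaxation has at least one constraint (2), since an affine subset of an orthant contains at most one point.

**Lemma 1.** *Suppose that a formulation with at least one constraint (2) accepts the points $\xi^\tau$, and that the affine functions $f_x$ are nonnegative on all accepted points. Then*
$$f_x(\xi^\tau)=\sum_r\varphi_r(\tau,x),$$
*where $\varphi_r$ is a nonnegative matrix of rank at most $q_r+1$.*

*Proof:* Let $Y$ be the solution set in the variables $(\xi,y)$, and let $Z$ be the affine set defined by the equations. Put $Y_r=\{z\in Z:A_rz\in A_r(Y)\}$, so that $Y=\bigcap_rY_r$. A relative interior point of $Y$ lies in the relative interior of every $Y_r$ [24, Theorems 6.6 and 6.7]. In this situation the support function of $Y$ is the infimal convolution of those of the $Y_r$, and the infimum is attained [24, Corollary 16.4.1].

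Hence $f_x=\sum_rf_{x,r}$ on $Z$, where $f_{x,r}$ is affine and nonnegative on $Y_r$. The set $Y_r$ is invariant under the translations of $Z$ that preserve $A_r$. Therefore $f_{x,r}$ is constant in these directions, and is an affine function of $A_rz$. Choose a solution $z^\tau$ above each $\xi^\tau$ and set $\varphi_r(\tau,x)=f_{x,r}(z^\tau)$. ∎

## 3. Flow formulations via three marginals.

Let $I,J,K$ be disjoint nonempty finite sets, and let $Q=|I||J||K|$. In the main application they index commodities, destinations and times. A *triple* $\tau$ contains one element of each set. A *pair* is a two-element subset of a triple.

Give $\Omega=\{-1,1\}^{I\cup J\cup K}$ the uniform distribution. For a pair $e=\{u,v\}$ put $\chi_e(x)=x_ux_v$, and define
$$g_\tau(x)=\#\{e\subset\tau:\chi_e(x)=1\}=\frac12\Big(3+\sum_{e\subset\tau}\chi_e(x)\Big)\in\{1,3\}.$$
For $0<\delta\le1$, let $\sigma_\delta$ be the smallest value of $\sum_rq_r^4$ over all decompositions
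$$g_\tau(x)-\delta=\sum_r\varphi_r(\tau,x),\qquad\varphi_r\ge0,\quad\operatorname{rank}\varphi_r\le q_r.\tag{3}$$
We call the matrices $\varphi_r$ *blocks*, and regard their rows as functions on $\Omega$.

The entries of an instance will be called *resources*. A route *uses* the supply $(\ell,p_1)$, the demand $(\ell,p_T)$, and the capacity of $p_t$ at step $t$ for $1<t<T$. For constant capacities, the capacity of an edge is a single resource.

**Definition 2.** A *triangle system* consists of a route $\pi_\tau$ for each triple and distinct resources $\rho_e$ for the pairs, such that:

1. The route $\pi_\tau$ uses $\rho_e$ if and only if $e\subset\tau$.
2. Every other route uses a resource that none of the $\pi_\tau$ uses.

**Proposition 1.** *Suppose that the flow problem has a triangle system. Then a relaxation with guarantee $\gamma$ has size at least $\sigma_\delta/16$, where $\delta=\gamma$ for time-dependent capacities and $\delta=\gamma/T$ for constant capacities.*

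*Proof:* For $x\in\Omega$, let $X(x)$ consist of the resources that no $\pi_\tau$ uses, together with all $\rho_e$ with $\chi_e(x)=1$. Since $g_\tau\ge1$, every route uses a resource in $X(x)$. Thus $\nu(\xi)\le\sum_{\rho\in X(x)}\xi_\rho$ for time-dependent capacities. For constant capacities the same holds with a factor $T$ on the right. In both cases
$$f_x(\xi)=\sum_{\rho\in X(x)}\xi_\rho-\delta|\xi|$$
is nonnegative on all accepted instances.

Let $\xi^\tau$ be the indicator vector of the resources used by $\pi_\tau$. This instance is feasible, and $f_x(\xi^\tau)=g_\tau(x)-\delta$. Now apply Lemma 1 and $(q_r+1)^4\le16q_r^4$. ∎

## 4. Lower bounds for the three-marginal matrix.

Taking one block for each row shows that $\sigma_\delta\le Q$. We prove that this is optimal up to a constant for fixed $\delta$, and up to a factor $O(\log^3(2Q))$ for all $\delta$.

### 4.1. A tight bound for fixed shifts.

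A function $\psi$ is *$B$-flat* if $\|\psi\|_\infty\le B\|\psi\|_1$, where $B\ge1$. A pair $e$ is *$\eta$-biased* for a family of functions on $\Omega$ if $|\mathbb E[\psi\chi_e]|>\eta\|\psi\|_1$ for some member $\psi$.

**Lemma 2.** *A finite family of $B$-flat functions whose span has dimension at most $q$ has at most $8q^2(1+\log B)^2/\eta^2$ pairs that are $\eta$-biased.*

*Proof:* Discard zero functions and normalize the others to $\|\psi\|_1=1$. We first recall the usual level-two estimate. Let $P=\sum_e\mathbb E[\psi\chi_e]\chi_e$ and $p=2+\log B$. Since $P$ has degree two, hypercontractivity gives $\|P\|_p\le(p-1)\|P\|_2$ [19, Theorem 9.21]. By Hölder's inequality,
$$\|P\|_2^2=\mathbb E[\psi P]\le B^{1/p}(p-1)\|P\|_2 .$$
Hence $\sum_e\mathbb E[\psi\chi_e]^2\le8(1+\log B)^2$.

Choose members $\psi_a$ of the family that form a basis of its span with the largest absolute determinant. By Cramer's rule, every member is a combination of these with coefficients in $[-1,1]$. An $\eta$-biased pair therefore satisfies $\sum_a|\mathbb E[\psi_a\chi_e]|>\eta$, and so $\sum_a\mathbb E[\psi_a\chi_e]^2>\eta^2/q$. Summing over the biased pairs proves the claim. ∎

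**Theorem 1.** *For $0<\delta\le1$ we have $\sigma_\delta\ge c\,\delta^5Q$.*

*Proof:* Put $\eta=\delta/3$ and $W_\tau=\sum_{e\subset\tau}\chi_e-1-\eta$. Orthogonality of the characters gives
$$\mathbb E[(g_\tau-\delta)W_\tau]=\delta+\eta\delta-\tfrac32\eta\ge\delta/2 .$$
Any decomposition (3) thus satisfies
$$\sum_r\sum_\tau\mathbb E[\varphi_r(\tau,\cdot)W_\tau]\ge\delta Q/2.\tag{4}$$

Fix $r$. All entries of $\varphi_r$ lie in $[0,3]$. For $t=0,1,\dots$, consider its rows with mean in $(3\cdot2^{-t-1},\,3\cdot2^{-t}]$. They are $2^{t+1}$-flat. By Lemma 2, the number $b_t$ of pairs that are $(\eta/2)$-biased for them is at most $Cq_r^2(t+2)^2/\delta^2$.

Such a row $\varphi=\varphi_r(\tau,\cdot)$ contributes at most $2\mathbb E\varphi\le6\cdot2^{-t}$ to (4). Since $\mathbb E[\varphi\chi_e]\le\mathbb E\varphi$, its contribution is positive only if at least two pairs of $\tau$ are $(\eta/2)$-biased. Two distinct pairs lie in at most one triple. Block $r$ therefore contributes at most
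$$\sum_{t\ge0}6\cdot2^{-t}b_t^2\le Cq_r^4/\delta^4 .$$
Comparison with (4) completes the proof. ∎

### 4.2. Two lemmas on spaces of functions.

When $\delta$ is very small, additive errors in an expectation can no longer be tolerated. We therefore need estimates that are invariant under scaling. The first lemma makes all functions in a space flat by changing them on a small set. It is a form of the coherence-reducing reweighting of [5], and we include a proof.

**Lemma 3.** *Let $V$ be a space of functions on $\Omega$ of dimension $q\ge1$. There is $w:\Omega\to[0,1]$ such that $\mathbb P(w\ne1)\le1/8$ and $wh$ is $8q$-flat for every $h\in V$.*

*Proof:* Write the members of $V$ as $x\mapsto\langle a,v_x\rangle$ with $a,v_x\in\mathbb R^q$. Fix $\zeta>0$ and put $S_w=\zeta\,\mathrm{Id}+\mathbb E[w(x)^2v_xv_x^\top]$. Consider all $w:\Omega\to[0,1]$ such that
$$w(x)^2\langle a,v_x\rangle^2\le8q\,a^\top S_wa\qquad\text{for all }a\text{ and }x.$$
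This set is nonempty, compact and closed under pointwise maxima, so it has a largest element $w$.

The condition at $x$ says that $\lambda(x)=w(x)^2v_x^\top S_w^{-1}v_x$ is at most $8q$. Increasing $w(x)$ preserves the conditions at all other points. By maximality, $\lambda(x)=8q$ whenever $w(x)<1$. Since $\mathbb E\lambda=\operatorname{trace}(\mathrm{Id}-\zeta S_w^{-1})\le q$, we obtain $\mathbb P(w\neq1)\le1/8$.

Let $\zeta\to0$ along a sequence on which $w$ converges and the set $\{w=1\}$ is fixed. The limit satisfies
$$\|wh\|_\infty^2\le8q\|wh\|_2^2\le8q\|wh\|_\infty\|wh\|_1\qquad\text{for all }h\in V.\qquad∎$$

The second lemma says that flat functions from a space of small dimension can respond strongly to only a few independent signs. Its proof uses the change of basis of Lewis [18] in the manner of [27, 6].

We also use the contraction principle [16, Theorem 4.12]. Let $z_j$ be independent uniform signs, let $\mathcal B$ be a bounded set of vectors, and let $\Phi$ be $1$-Lipschitz with $\Phi(0)=0$. Then for $\lambda>0$,
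$$\mathbb E\exp\Big(\frac\lambda2\sup_{a\in\mathcal B}\Big|\sum_jz_j\Phi(a_j)\Big|\Big)\le\mathbb E\exp\Big(\lambda\sup_{a\in\mathcal B}\Big|\sum_jz_ja_j\Big|\Big).\tag{5}$$

**Lemma 4.** *Let $z_1,\dots,z_m$ be independent uniform signs on a finite probability space, with $m\ge1$. Let $H_1,\dots,H_m$ be $B$-flat functions whose span has dimension $s$. Suppose that for every $j$,*
$$H_j\ge0\ \text{ on }\{z_j=-1\},\qquad\mathbb E[H_j;z_j=1]<\tfrac12\,\mathbb E[H_j;z_j=-1].$$
*Then $m\le10^4s\log(48mB)$.*

*Proof:* No $H_j$ vanishes identically, so we may assume $\|H_j\|_1=1$. Let $\Phi(t)=-t$ for $t\le0$ and $\Phi(t)=-t/2$ for $t\ge0$.

Fix $j$. Put $\beta=\mathbb E[H_j;z_j=-1]$, and let $\beta_+$ and $\beta_-$ be the integrals of the positive and negative parts of $H_j$ over $\{z_j=1\}$. By assumption $\beta_+<\beta_-+\beta/2$. Hence $1=\beta+\beta_++\beta_-<\frac32\beta+2\beta_-$, and
$$\mathbb E[z_j\Phi(H_j)]=\beta_--\frac{\beta_+}2+\frac\beta2>\frac{\beta_-}2+\frac\beta4>\frac16.\tag{6}$$

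Write $H_j(x)=\langle v_j,y(x)\rangle$, where the nonzero vectors $v_j$ span $\mathbb R^s$. The function $G\mapsto\sum_j|Gv_j|$, with $|\cdot|$ the Euclidean length, is a norm on matrices. It therefore attains a minimum on $\{\det G=1\}$. The first-order condition shows that, after this change of basis and a rescaling,
$$\sum_j\frac{v_jv_j^\top}{|v_j|}=\mathrm{Id}.\tag{7}$$
Taking traces gives $\sum_j|v_j|=s$. Thus $S=\{j:|v_j|\le2s/m\}$ has at least $m/2$ elements.

Let $\mathcal B$ be the set of vectors $a=(\langle v_j,y\rangle)_{j\le m}$ with $y\in\mathbb R^s$ and $\sum_j|a_j|\le1$. Put $u_l=v_l/|v_l|$. By (7) we have $y=\sum_la_lu_l$, and
$$\sup_{a\in\mathcal B}\Big|\sum_{j\in S}z_ja_j\Big|\le\max_{l\le m}\Big|\sum_{j\in S}z_j\langle v_j,u_l\rangle\Big|,\qquad\sum_{j\in S}\langle v_j,u_l\rangle^2\le\frac{2s}m .$$
Define $Z=\sup_{a\in\mathcal B}|\sum_{j\in S}z_j\Phi(a_j)|$, and note that $Z\le1$. From (5) and $\cosh t\le\exp(t^2/2)$ we get $\mathbb E\exp(\lambda Z/2)\le2m\exp(\lambda^2s/m)$. With $\lambda=m/(96s)$, Markov's inequality gives
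$$\mathbb P(Z>1/24)\le2m\exp\big(-m/(9216s)\big).\tag{8}$$

Since $\Phi$ is positively homogeneous, $\sum_{j\in S}z_j\Phi(H_j)\le Z\sum_{j\le m}|H_j|$ at every point. The last sum has mean $m$ and is at most $mB$. Together with (6), this yields
$$\frac m{12}<\frac m{24}+mB\,\mathbb P(Z>1/24).$$
Thus $\mathbb P(Z>1/24)>1/(24B)$, and the claim follows from (8). ∎

### 4.3. A bound for all shifts.

**Theorem 2.** *For every $0<\delta\le1$ we have $\sigma_\delta\ge c\,Q/\log^3(2Q)$, where $c$ does not depend on $\delta$.*

*Proof:* Take a decomposition (3). We may assume $\sum_rq_r\le Q$, since otherwise there is nothing to prove. Let $V$ be spanned by the functions $h$ and $h\chi_e$, where $e$ is a pair and $h$ is the constant $1$ or a row of a block. Then $\dim V\le(Q+1)(3Q+1)\le8Q^2$. Choose $w$ by Lemma 3, so that every function in $wV$ is $B$-flat with $B=64Q^2$.

Say that block $r$ is *attached* to the pair $e$ if $e$ is $\frac19$-biased for the family $\{w\varphi_r(\tau,\cdot)\}_\tau$. Let $s_e$ be the sum of $q_r$ over the blocks attached to $e$. Lemma 2 gives
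$$\sum_es_e\le C\log^2(2Q)\sum_rq_r^3.\tag{9}$$

Fix a triple $\tau$ with pairs $e_1,e_2,e_3$. Let $\Omega_0$ be the event that all three $\chi_{e_l}$ equal $1$, and let $\Omega_l$ be the event that only $\chi_{e_l}$ does. These four events partition $\Omega$, and each has probability $1/4$. In particular,
$$\mathbb E[w;\Omega_0]\ge\tfrac18\ge\tfrac12\,\mathbb E[w;\Omega_l].\tag{10}$$

Assign each block to the first of $e_1,e_2,e_3$ to which it is attached, if there is one. Let $F_l$ be the sum of $w\varphi_r(\tau,\cdot)$ over the blocks assigned to $e_l$, and let $U$ be the sum over the unassigned blocks. These functions are nonnegative, and
$$F_1+F_2+F_3+U=(g_\tau-\delta)w .$$
We have $\mathbf 1_{\Omega_0}=\frac14(1+\sum_l\chi_{e_l})$ and $\mathbb E[U\chi_{e_l}]\le\frac19\mathbb EU$. Hence $\mathbb E[U;\Omega_0]\le\frac13\mathbb EU$, that is,
$$\mathbb E[U;\Omega_0]\le\frac12\sum_{l=1}^3\mathbb E[U;\Omega_l].\tag{11}$$

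Define $H_{\tau,e_l}=(1-\delta)w-F_l$. Since $g_\tau=1$ on $\Omega_l$ and $g_\tau=3$ on $\Omega_0$,
$$H_{\tau,e_l}\ge U\ge0\ \text{ on }\Omega_l,\qquad\sum_{l=1}^3H_{\tau,e_l}=U-2\delta w\ \text{ on }\Omega_0 .$$
By (10), (11) and $\delta>0$, it follows that
$$\sum_l\mathbb E[H_{\tau,e_l};\Omega_0]<\mathbb E[U;\Omega_0]\le\frac12\sum_l\mathbb E[H_{\tau,e_l};\Omega_l].$$
For some $l$ we therefore have
$$\mathbb E[H_{\tau,e_l};\Omega_0]<\tfrac12\,\mathbb E[H_{\tau,e_l};\Omega_l].\tag{12}$$
We charge $\tau$ to such a pair $e_l$. Observe that only the sign of $\delta$ was needed to make (12) strict.

It remains to count the triples charged to a fixed pair $e=\{u,v\}$. If $s_e=0$, then $H_{\tau,e}=(1-\delta)w$, and (10) rules out (12). Otherwise all functions $H_{\tau,e}$ lie in a space of dimension at most $1+s_e\le2s_e$.

Condition on $\chi_e=1$. The restricted functions are still $B$-flat, because $H_{\tau,e}(1+\chi_e)/2\in wV$. For $\tau=\{u,v,j\}$ put $z_j=x_ux_j$. Under the conditional distribution these are independent uniform signs. The events $z_j=1$ and $z_j=-1$ are the events $\Omega_0$ and $\Omega_l$ in (12). By Lemma 4, at most $Cs_e\log(2Q)$ triples are charged to $e$.

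Every triple is charged, so (9) gives $Q\le C\log^3(2Q)\sum_rq_r^3$. ∎

**Remark 2.** Let $|I|=|J|=|K|=m$. The entry $g_\tau(x)$ counts the edges of the triangle $\tau$ that are missing from the bipartite graph $\{e:\chi_e(x)=-1\}$. With all $q_r=1$, Theorem 2 shows that the monotone measure of [15] is $\Omega(m^3/\log^3m)$ for triangle detection. This is the order that Alon and Boppana [1] proved for monotone Boolean circuits.

## 5. Lower bounds for networks.

### 5.1. Street networks.

Let $G$ be a connected undirected graph with $N$ nodes and diameter $D$. Its *street network* contains both orientations of every edge of $G$. For each node $v$ it also contains an origin $o_v$ with an entry edge $(o_v,v)$, and a destination $z_v$ with an exit edge $(v,z_v)$. Origins and destinations have loops, so that agents may wait there, as in the traffic example of [13]. Loops at the nodes of $G$ may be present or absent.

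If $G$ has bounded average degree, for example if it is planar, then $n=\Theta(N)$.

**Theorem 3.** *Consider the street network of $G$ with time-dependent capacities, $1\le L\le N$ and $T\ge8D+6$. Every relaxation with guarantee $\gamma\in(0,1]$ has size at least*
$$c\,LNT\cdot\max\{\gamma^5,\ \log^{-3}(LNT)\}.$$
*In particular, for fixed $\gamma$ and bounded average degree, the smallest size is $\Theta(LnT)$.*

*Proof:* Take a breadth-first spanning tree of $G$. Split it at a centroid $v_0$ into two subtrees that share only $v_0$ and have at least $N/3$ nodes each. Direct the first towards $v_0$ and the second away from $v_0$. Let $h(v)\le2D$ be the tree distance between $v$ and $v_0$.

Let $I$ consist of $\min\{L,\lceil N/3\rceil\}$ nodes of the first subtree, and give each its own commodity. Let $J$ be a copy of the node set of the second subtree, and let $K=\{2D+2,\dots,T-2D-2\}$. Then $LNT/18\le Q\le LNT$.

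For $\tau=\{i,j,k\}$, the route $\pi_\tau$ belongs to the commodity of $i$. It waits at $o_i$ and takes the entry edge at step $k-h(i)\geq2$. It then follows the tree through $v_0$ to $j$, takes the exit edge at step $k+h(j)+1\le T-1$, and waits at $z_j$. Choose the resources as follows:

- $\rho_{\{i,k\}}$ is the capacity of the entry edge of $i$ at step $k-h(i)$;
- $\rho_{\{j,k\}}$ is the capacity of the exit edge of $j$ at step $k+h(j)+1$;
- $\rho_{\{i,j\}}$ is the demand for the commodity of $i$ on the loop at $z_j$.

The first condition of Definition 2 is immediate. For the second, consider a route each of whose resources is used by some $\pi_\tau$. It starts at some $o_i$ with the commodity of $i$, ends at some $z_j$, and enters the streets at step $k-h(i)$ for some $k\in K$. Inside $G$ it can only follow the directed tree edges, without waiting. It is therefore $\pi_{\{i,j,k\}}$.

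The result now follows from Proposition 1 and Theorems 1 and 2. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, every linear relaxation with fewer than $c\,LNT/\log^3(LNT)$ inequalities accepts an instance with positive demand and zero throughput.*

*Proof:* The accepted set is a polyhedron containing $0$. It therefore lies in the cone generated by finitely many accepted instances. Suppose that each generator with positive demand has positive throughput, and let $\gamma>0$ be the smallest ratio $\nu(\xi)/|\xi|$ among them. Since $\nu$ is positively homogeneous and superadditive, the relaxation has guarantee $\gamma$. This contradicts Theorem 3. ∎

**Remark 3.** One-way streets can be allowed. Every strongly connected directed graph on $N$ nodes contains an in-tree and an out-tree of size at least $N/6$ each that share only their root [3, Theorem 4]. With these trees, the same proof applies for $T\ge4N+6$.

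### 5.2. Constant capacities.

With constant capacities, the number of data entries does not grow with $T$. Nevertheless the factor $T$ can remain necessary. The first example applies to any number of commodities, including one.

**Theorem 4.** *For all integers $L\ge1$ and $3\le T\le b$ there is a network with $n=b^2+2bT$ edges on which every relaxation of the problem with constant capacities that has a positive guarantee has size at least $c\,LnT/\log^3(LnT)$.*

*Proof:* Take $b$ incoming roads, indexed by $K$, and $b$ outgoing roads, indexed by $J$. Each road is a directed path of $T$ edges. Add a crossing edge from the end of each incoming road to the start of each outgoing road. Let $I=\{1,\dots,L\}\times\{2,\dots,T-1\}$. Then $LnT/9\le Q\le LnT$.

For $i=(\ell,t)$, let $\pi_{\{i,j,k\}}$ be the route of commodity $\ell$ that crosses from road $k$ to road $j$ at step $t$. It starts on the $(t-1)$th edge from the end of road $k$, and ends on the $(T-t)$th edge of road $j$. Let $\rho_{\{i,k\}}$ be its supply, $\rho_{\{i,j\}}$ its demand, and $\rho_{\{j,k\}}$ the capacity of its crossing edge.

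Every route that uses one of these supplies is of this form, so we have a triangle system. Apply Proposition 1 and Theorem 2 with $\delta=\gamma/T$. ∎

For exact formulations, further commodities can be used to imitate time-dependent capacities. This gives a tight bound, and allows horizons of the same order as $n$.

**Theorem 5.** *For all integers $b\ge1$ and $14\le T\le L$ there is a network with $n=\Theta(bL)$ edges on which the smallest exact formulation of the problem with constant capacities has size $\Theta(LnT)$.*

*Proof:* Let $L'=\lfloor L/2\rfloor$. Take $b+1$ groups of $L'$ disjoint edges each, called *gates*. Let $I$ be the gates of group $0$ and $J$ the remaining gates. Complete the network as follows:

- The head of each gate $v$ has an edge to a destination $z_v$ with a loop.
- Each $i\in I$ has an origin $o_i$ with a loop and an edge to the tail of $i$.
- A hub has an edge from the head of each gate in $I$ and to the tail of each gate in $J$.
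- Each group has a directed feeder path of $T$ edges. Its last node has an edge to the tail of every gate in the group.

Since $T\le L$, we have $n=\Theta(bL)$. With $K=\{3,\dots,T-5\}$ it follows that $Q\ge c\,LnT$.

We add linear equations to an exact formulation, which does not change its size. They prescribe capacity $1$ on the gates and $nT$ on all other edges. The first $L'$ commodities are identified with $I$. Commodity $i$ has supply only on the loop at $o_i$, and demands $R_{ij}$ only on the loops at $z_j$, $j\in J$.

The next $L'$ commodities occupy the gates. Let $v$ be the $h$th gate of its group, and let $3\le t\le T-2$. We write $1-u_{v,t}$ for the supply of commodity $L'+h$ on the edge of that group's feeder from which $v$ is reached at step $t$. This defines $u_{v,t}$ as an affine function of the instance. The demand for this commodity on the loop at $z_v$ is required to be $\sum_t(1-u_{v,t})$. All other supplies and demands are zero.

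Consider a feasible flow. The supply of commodity $L'+h$ on the feeder of a group other than $0$ can only be delivered through the $h$th gate of that group, and it exhausts the demand there. The supply on feeder $0$ must then pass through the $h$th gate of group $0$. None of this flow can wait before its gate. Hence the first $L'$ commodities send at most $u_{v,t}$ through gate $v$ at step $t$.

Each unit of commodity $i\in I$ passes gate $i$ at some step $k\in K$, passes some gate $j\in J$ at step $k+3$, and ends at $z_j$. Since $g_\tau\ge1$, the affine function
$$f_x=\sum_{x_i=x_k}u_{i,k}+\sum_{x_j=x_k}u_{j,k+3}+\sum_{x_i=x_j}R_{ij}-\sum_{i,j}R_{ij}$$
is nonnegative on all accepted instances, for every $x\in\Omega$.

For $\tau=\{i,j,k\}$, define $\xi^\tau$ by $R_{ij}=u_{i,k}=u_{j,k+3}=1$, with all other $R$ and $u$ equal to zero. This instance is feasible, and $f_x(\xi^\tau)=g_\tau(x)-1$. Lemma 1 and Theorem 1 with $\delta=1$ give the lower bound. The node-edge formulation gives the upper bound. ∎

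## 6. Conclusion.

On the sparse street networks of Theorem 3, the node-edge formulation and the entropy-regularized transport model of [13] have optimal size up to a constant factor. Replacing exactness by any positive guarantee saves at most a factor $O(\log^3(LnT))$. A substantially smaller model must therefore adapt to the instance, restrict the admissible data, change the horizon, or use constraints that are nonconvex or of large dimension.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 2 can be removed. For constant capacities, we have not determined the optimal size for horizons beyond those of Theorems 4 and 5.
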